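# The Price of Unknown Active Variables: Optimal Sampling and Recovery for Lipschitz Functions of Few Coordinate Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Lipschitz function of $N$ variables that depends on only $s$ unknown ones can be approximated uniformly within $\varepsilon$ from about $\varepsilon^{-s}\log N$ preassigned point values. This count has been regarded as optimal. We show that the correct order is $\varepsilon^{-s}(1+\log N/\log(1/\varepsilon))$, so that the logarithm disappears when $N$ is polynomial in $1/\varepsilon$. The upper bound is attained by explicit points and by a fast recovery algorithm that tolerates errors in the samples. The matching lower bound holds for every $N$ when these errors are as large as a fixed power of $\varepsilon$. For exact samples, it holds as long as $\log N$ is polynomial in $1/\varepsilon$. This answers, for Lipschitz functions, two questions raised by Foucart.

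*Key words and phrases:* High-dimensional approximation, active variables, sample complexity, explicit constructions, group testing.

*AMS classification:* 65D15, 41A63, 68Q32.

## 1 Introduction

We study a problem of DeVore, Petrova, and Wojtaszczyk [6]. A function on $[0,1]^N$ is known to have the form

$$F(x)=f(x_{j_1},\ldots,x_{j_s}),\qquad s<N, \tag{1}$$

where both $f$ and the set $S=\{j_1,\ldots,j_s\}$ of active variables are unknown. We choose points $x^{(1)},\ldots,x^{(m)}\in[0,1]^N$ in advance and receive numbers $y_1,\ldots,y_m$ with

$$|y_i-F(x^{(i)})|\le\delta,\qquad i\in[1:m]. \tag{2}$$

The errors are arbitrary, so (2) also covers exact samples of a function that is only within $\delta$ of one of the form (1). From these numbers we must produce $\widetilde F$ such that

$$\|F-\widetilde F\|_\infty\le\varepsilon\qquad\text{whenever }|F|_{\rm Lip}\le 1, \tag{3}$$

where the Lipschitz seminorm refers to the $\ell_\infty$-distance. Let $m_{\rm nonada}(s,N,\varepsilon,\delta)$ be the least $m$ for which this can be done.

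If $S$ were known, about $\varepsilon^{-s}$ samples would be needed. For unknown $S$, the best bound we are aware of is Wojtaszczyk's improvement [15] of [6]. As recorded by Foucart [9], it reads

$$m_{\rm nonada}(s,N,\varepsilon,0)\le C s^2e^s\,\varepsilon^{-s}\log(N/s). \tag{4}$$

The corresponding bound for adaptively chosen points is smaller only by a factor $s$. Throughout, $\log$ has base 2 and $c,C$ denote positive absolute constants. Factors $C^s$ are of secondary importance, as they amount to rescaling $\varepsilon$.

In [9], the bound (4) is considered final, on the grounds that $\varepsilon^{-s}$ and $\log(N/s)$ are each needed. Two questions are then raised: whether an optimal set of points can be given explicitly, and whether $\widetilde F$ can be computed efficiently. They are treated there for linear, quadratic, and monotone functions, and left open for Lipschitz functions.

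We answer both questions for Lipschitz functions, and we find that the product in (4) is not the right order. Let $N\ge 2s$, $0<\varepsilon<1/8$, $0\le\delta\le\varepsilon/48$, and $K\ge1$. We prove that, if $\delta\ge\varepsilon^K$ or $\log N\le\varepsilon^{-K}$, then

$$\frac1K\Big(\frac c\varepsilon\Big)^s\Big(1+\frac{\log N}{\log(1/\varepsilon)}\Big)\le m_{\rm nonada}(s,N,\varepsilon,\delta)\le\Big(\frac C\varepsilon\Big)^s\Big(1+\frac{\log N}{\log(1/\varepsilon)}\Big). \tag{5}$$

The upper bound needs neither condition involving $K$. It is attained by explicit points, where *explicit* means computable deterministically in time polynomial in $N$ and $\varepsilon^{-s}$. We do not determine the adaptive sample complexity, nor the complexity for exact samples when $\log N$ is superpolynomial in $1/\varepsilon$. Constants are not optimized.

Several earlier results are close to ours. Efficient randomized methods under additional assumptions on $f$ appear in [8, 14]. For Boolean functions, Bshouty and Costa [2], following Damaschke [4], give an efficient deterministic method with $2^{s+O(\log^2s)}\log N$ samples. They merge variables by hashing, as in [1], and then vary one merged variable at a time around a set of base points. We keep this architecture, which by itself leads to the order (4). The quotient of logarithms in (5) is known for covering arrays [3, 5]. Such arrays reveal whether $F$ is constant on a grid, but need not identify its active variables. The ingredient we add is a family of test matrices in which the value given to a variable also determines the group in which it is tested.

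Section 2 proves the lower bound, and Section 3 reduces the upper bound to a discrete problem. Section 4 contains the test matrices, the sampling scheme, and a fast recovery algorithm, which amplifies $\delta$ by a factor $4s+1$. Section 5 replaces this factor by an absolute constant and completes the proof of (5).

## 2 Lipschitz Assumption — Lower Bound

**Theorem 1.** If $N>s$, $0<\varepsilon<1/8$, and $0\le\delta\le\varepsilon$, then

$$m_{\rm nonada}(s,N,\varepsilon,\delta)\ge(16\varepsilon)^{-s}\max\Big\{1,\frac{\log(N-s+1)}{\log(e/\delta_*)}\Big\},\qquad\delta_*:=\max\Big\{\delta,\frac{\varepsilon}{\log N}\Big\}. \tag{6}$$

*Proof.* Suppose that $m$ points make (3) achievable. Set $q:=\lceil 1/(8\varepsilon)\rceil-1$, so that $1/(16\varepsilon)\le q<1/(8\varepsilon)$, and set $k:=\lfloor m/q^s\rfloor$. We must show that $k$ is at least the maximum in (6). We use the fact that two admissible functions at distance at least $1/(4q)>2\varepsilon$ cannot be compatible with the same data.

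Consider the $q$ open intervals $((t-1)/q,t/q)$. By averaging, there are such intervals $J_1,\ldots,J_{s-1}$ for which

$$I:=\{i: x^{(i)}_t\in J_t\text{ for all }t<s\}$$

has at most $m/q^{s-1}<q(k+1)$ elements. For each $j\in[s:N]$, there is then an interval $J_j$ for which $I_j:=\{i\in I:x_j^{(i)}\in J_j\}$ has at most $k$ elements. Define

$$B_j(x):=\min_{t\in[1:s-1]\cup\{j\}}{\rm dist}(x_t,\mathbb R\setminus J_t).$$

This function is 1-Lipschitz, has the form (1), and has maximum $1/(2q)$. It vanishes at $x^{(i)}$ for $i\notin I_j$. Comparing it with the zero function shows that $k\ge1$, and so $|I|\le 2qk$. For $j'\ne j$, there is a point where $B_j=1/(2q)$ and $B_{j'}=0$, since we may take $x_{j'}=0$.

Given a set of at most $R$ nonzero values, $R\ge1$, the number of vectors supported on $I$ that have at most $k$ nonzero entries, all from this set, is at most

$$R^k\sum_{t=0}^k\binom{2qk}{t}\le(2eqR)^k. \tag{7}$$

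If $\delta>0$, round the samples of each $B_j$ down to multiples of $\delta$. The resulting $N-s+1$ data vectors must be distinct. Thus (7) with $R=1/(2q\delta)$ gives

$$N-s+1\le(e/\delta)^k. \tag{8}$$

For exact samples, we build the rounding into the function. Fix $j$, and let $0=\tau_0<\cdots<\tau_n=1/(2q)$ consist of the two endpoints and the sampled values of $B_j$, so that $n\le k+1$. Put $\eta:=1/(4q(k+1))$. Let $\psi_j$ be the piecewise linear function with

$$\psi_j(0)=0,\qquad\psi_j(\tau_t)-\psi_j(\tau_{t-1})=\eta\lfloor(\tau_t-\tau_{t-1})/\eta\rfloor.$$

It is 1-Lipschitz, and $\psi_j(1/(2q))\ge1/(2q)-(k+1)\eta=1/(4q)$. The functions $\psi_j\circ B_j$ are therefore admissible and at mutual distances at least $1/(4q)$. Their exact samples vanish outside $I_j$ and are multiples of $\eta$ in $[0,1/(2q)]$. Thus (7) with $R=2(k+1)\le4k$ gives

$$N-s+1\le(8eqk)^k\le(ek/\varepsilon)^k. \tag{9}$$

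If $k>\log N$, there is nothing left to prove. Otherwise, (8) and (9) yield $N-s+1\le(e/\delta_*)^k$. $\square$

Under the conditions stated for (5), we have $N-s+1\ge\sqrt N$ and $\log(e/\delta_*)\le(K+2)\log(1/\varepsilon)$. This proves the left-hand inequality in (5).

Theorem 1 also shows that adaptivity can help substantially. Take $s=1$ and $\delta=0$, and sample $F$ at $O(1/\varepsilon)$ equispaced points $(t,\ldots,t)$. If the values coincide, a constant approximates $F$. If the values at $t$ and $t'$ differ, then $\lceil\log N\rceil$ points of $\{t,t'\}^N$ reveal the binary digits of the active index. When $\log N\asymp1/\varepsilon$, this uses $O(1/\varepsilon)$ samples, whereas nonadaptive schemes need at least $c\,\varepsilon^{-2}/\log(1/\varepsilon)$.

## 3 Lipschitz Assumption — Reduction to a Discrete Problem

From now on, $0<\varepsilon\le1/2$ and $q$ is a prime with $1/(2\varepsilon)\le q\le1/\varepsilon$. We put

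$$\Lambda:=1+\frac{\log N}{\log q}\le2\Big(1+\frac{\log N}{\log(1/\varepsilon)}\Big).$$

We identify $a\in\mathbb Z_q=\{0,\ldots,q-1\}$ with $(2a+1)/(2q)$, so that $\mathbb Z_q^N$ becomes a grid in the cube. A function $\widetilde F$ on the grid is extended to the cube by rounding each coordinate to the nearest grid value. Then

$$\|F-\widetilde F\|_\infty\le\varepsilon|F|_{\rm Lip}+\max_{x\in\mathbb Z_q^N}|F(x)-\widetilde F(x)|. \tag{10}$$

It remains to recover $F$ on the grid. No regularity of $f$ will be used for this, so the same schemes can be combined with higher-order interpolation when $f$ is smoother.

We need two published constructions.

**Codes** (Porat and Rothschild [12]). Let $Q$ be a prime power, let $0<\theta<1-1/Q$, and let $H_Q(\theta):=\theta\log_Q\frac{Q-1}{\theta}+(1-\theta)\log_Q\frac1{1-\theta}$. If positive integers $k,n$ satisfy $k\le(1-H_Q(\theta))n$, then $Q^k$ words of length $n$ over $Q$ symbols, with mutual Hamming distances at least $\theta n$, can be constructed deterministically in time $O(nQ^k)$.

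**Perfect hash families** (Naor, Schulman, and Srinivasan [11]). For $k\ge1$ and $n\ge\max\{k,2\}$, there is a family of at most $C^k\log n$ maps $[1:n]\to[1:k]$ such that every set of at most $k$ elements is mapped injectively by one of them. It can be constructed deterministically in time polynomial in $n$ and $2^k$.

The codes allow us to merge the $N$ variables into $Q$ variables. Given integers $p\ge2$ and $r\ge1$, to be specified later, let $Q_0$ be the smallest power of two with $Q_0\ge8p^2$. Let $Q_1$ be the largest power of two with $Q_1^{24r}\le q$, and set

$$Q:=\max\{Q_0,Q_1\}. \tag{11}$$

The following standard consequence of [12] is verified in the appendix.

**Proposition 2.** One can construct, in time $O(LNQ)$, a list $\mathcal H$ of

$$L:=2p\lceil\log N/\log Q\rceil\le96\,p\,r\,\Lambda$$

maps $h:[1:N]\to[1:Q]$ such that any two distinct indices have the same image under at most $L/p$ of them.

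For $z\in\mathbb Z_q^Q$, write $z\circ h:=(z_{h(1)},\ldots,z_{h(N)})$ and $F_h(z):=F(z\circ h)$. The function $F_h$ depends only on the variables in $h(S)$. To reach (5), we may spend only $(Cq)^s$ samples on each $F_h$, although $Q$ grows like a power of $q$. Even a factor $\log Q$ at this stage would bring us back to (4).

## 4 Lipschitz Assumption — Nonadaptive Upper Bound

Our main constructive result is the following.

**Theorem 3.** For $N>s$ and $0<\varepsilon\le1/2$, there is an explicit set of

$$m\le C(s)\,\varepsilon^{-s}\Big(1+\frac{\log N}{\log(1/\varepsilon)}\Big) \tag{12}$$

points, where $C(s)\le C^s$ always and $C(s)\le Cs^{13}$ if $\varepsilon\le1/(512s^4)$, with the following property. For every Lipschitz $F$ of the form (1) and all data satisfying (2), the algorithm of Subsection 4.3 returns a function $\widetilde F$ of $s$ variables with

$$\|F-\widetilde F\|_\infty\le\varepsilon|F|_{\rm Lip}+(4s+1)\delta. \tag{13}$$

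The algorithm is given neither $\delta$ nor $|F|_{\rm Lip}$. Once the scheme has been tabulated, it uses $O\big((s^4+\varepsilon^{-1/48})m+s^2N\log N\big)$ operations.

Subsection 4.1 constructs the test matrices. Subsection 4.2 defines the points and proves (12), and Subsection 4.3 proves (13).

### 4.1 Test matrices and their properties

A strongly selective matrix, as used in [9, 12], is a binary matrix whose rows isolate any column from any small set of other columns. We need to isolate a column while giving it a prescribed value. For a matrix $D$ with $Q$ columns and entries in $\mathbb Z_q$, we consider the property of

**labeled $s$-selectivity:** for each $j\in[1:Q]$ and $a\in\mathbb Z_q$, there is a designated set $\mathcal B(j,a)$ of rows, all with $j$th entry equal to $a$, such that for every $T\subseteq[1:Q]\setminus\{j\}$ with $|T|\le s$, more than half of these rows vanish on $T$.

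The $qQ$ multiples $ae_j$ of the standard basis vectors form such a matrix. Taking all multiples of the rows of a binary test matrix does better, but still requires order $q\log Q$ rows. The dependence on $Q$ can in fact be removed.

**Proposition 4.** Let $r$ be the smallest integer with $(3/2)^r>2s$, and let $Q\ge2$ be a power of two with $Q^{24r}\le q$. There is an explicit labeled $s$-selective matrix with $Q$ columns and at most $4(3s)^{10}q$ rows.

As in the construction of Kautz and Singleton [10], each row will be supported in a color class of some coloring of the columns. The saving comes from using the label $a$, suitably rewritten, as the seed that selects the coloring.

**Lemma 5.** Let $r\ge1$, and let $Q\ge2$ be a power of two with $Q^{24r}\le q$. One can explicitly construct a set $\mathcal U$ with $q\le|\mathcal U|\le4q$ and, for each $\iota\in\{1,2,3\}^r$,

- colorings $\chi_{\iota,u}:[1:Q]\to\mathbb Z_{15}^r$, indexed by $u\in\mathcal U$,
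- injections $a\in\mathbb Z_q\mapsto u_\iota(j,a)\in\mathcal U$, indexed by $j\in[1:Q]$,

such that, for all $a\in\mathbb Z_q$ and all $j\ne k$, the coloring $\chi_{\iota,u_\iota(j,a)}$ gives $j$ and $k$ the same color for at most $2^r$ of the $3^r$ values of $\iota$.

The proof combines two ideas from elsewhere. Coloring by rounded inner products with codewords comes from the construction of graphs with large induced matchings by Fischer et al. [7]. There, a codeword of length $n$ is the difference of two integer vectors that take order $n\log n$ bits to describe, which would limit us to $Q\le q^{c/\log\log q}$. We instead write the codeword as a sum of three vectors that take $O(n)$ bits each. For this we use the identities

$$2^\mu+2^\mu-2\cdot2^\mu=0,\qquad 2^{\mu+1}+1-2\cdot2^\mu=1, \tag{14}$$

with which Puccetti, Rigo, Wang, and Wang [13] built two random triples having the same marginals but different constant sums.

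*Proof of Lemma 5.* *Step 1: separating two columns.* Put $n:=6\log Q$. Since $1-H_2(1/4)>1/6$, we can construct $b_1,\ldots,b_Q\in\{0,1\}^n$ with Hamming distances ${\rm dist}(b_j,b_k)\ge n/4$ for $j\neq k$. For $\phi\in\mathbb Z^n$, define

$$\Delta_k(\phi):=\langle\mathbf 1-2b_k,\phi\rangle+\tfrac13\|b_k\|_1,\qquad\chi_\phi(k):=\lfloor12\Delta_k(\phi)/n\rfloor\bmod15.$$

We claim that

$$\phi_1+\phi_2+\phi_3=b_j\ \text{ and }\ k\ne j\quad\Longrightarrow\quad\chi_{\phi_i}(k)\ne\chi_{\phi_i}(j)\ \text{ for some }i\in\{1,2,3\}. \tag{15}$$

Indeed, $\sum_i\Delta_k(\phi_i)={\rm dist}(b_j,b_k)$ and $\sum_i\Delta_j(\phi_i)=0$. If the colors agreed for all $i$, each number $12(\Delta_k(\phi_i)-\Delta_j(\phi_i))/n$ would lie in $15\mathbb Z+(-1,1)$. Their sum would then lie in $15\mathbb Z+(-3,3)$. But this sum is $12\,{\rm dist}(b_j,b_k)/n\in[3,12]$, a contradiction.

*Step 2: seeds and colorings.* Put $\ell:=\lceil\log q\rceil+1$, so that $2^\ell\le4q$ and $\ell\ge4nr$. Let $\mathcal U$ be the set of binary words of length $\ell$ with at least $nr$ ones. Each $u\in\mathcal U$ begins, in a unique way, with

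$$0^{\mu_1}1\,0^{\mu_2}1\cdots0^{\mu_{nr}}1,$$

where $0^\mu$ denotes a run of $\mu\ge0$ zeros. Cut the vector $(2^{\mu_1},\ldots,2^{\mu_{nr}})$ into consecutive segments $\Phi_1(u),\ldots,\Phi_r(u)\in\mathbb Z^n$. With $(\alpha_1,\alpha_2,\alpha_3):=(1,1,-2)$, let the $g$th component of $\chi_{\iota,u}$ be the coloring $\chi_\phi$ with $\phi=\alpha_{\iota_g}\Phi_g(u)$.

*Step 3: rewriting a label as a seed.* Write $a\in\mathbb Z_q$ with $\ell$ binary digits, the first of which is zero. Complement all digits if there are fewer than $\ell/2$ ones. The resulting word $v_a$ determines $a$ and has at least $2nr$ ones.

Fix $j$, and let $\beta\in\{0,1\}^{nr}$ consist of $r$ consecutive copies of $b_j$. Read $nr$ pieces from $v_a$, from left to right. If $\beta_t=0$, the $t$th piece has the form $0^\mu1$. If $\beta_t=1$, it is one arbitrary digit followed by a word $0^\mu1$. Each piece uses at most two ones, so the reading can be completed. For $i\in\{1,2,3\}$, attach a pair (head, tail) to each piece according to the following table, in which $\varnothing$ is the empty word.

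| $\beta_t$ | piece | $i=1$ | $i=2$ | $i=3$ |
|---|---|---|---|---|
| $0$ | $0^\mu1$ | $(0^\mu1,\ \varnothing)$ | $(0^\mu1,\ \varnothing)$ | $(0^\mu1,\ \varnothing)$ |
| $1$ | $0\,0^\mu1$ | $(0^{\mu+1}1,\ \varnothing)$ | $(1,\ 0^\mu1)$ | $(0^\mu1,\ 0)$ |
| $1$ | $1\,0^\mu1$ | $(1,\ 0^\mu1)$ | $(0^{\mu+1}1,\ \varnothing)$ | $(0^\mu1,\ 1)$ |

Given $\iota$, use $i=\iota_g$ for the $n$ pieces belonging to the $g$th copy of $b_j$. Let $u_\iota(j,a)$ consist of all the heads in order, then all the tails in order, then the unread part of $v_a$. A head and its tail together have the length of their piece, and each head contains a one. Hence $u_\iota(j,a)\in\mathcal U$.

For fixed $j$ and $\iota$, this rewriting can be undone. The heads are found by cutting after each of the first $nr$ ones. The values of $\beta_t$ and $i$, together with the head, tell whether the tail is empty, a single digit, or of the form $0^\mu1$. The tails can therefore be read off in turn, and each pair (head, tail) determines its piece. Thus $a\mapsto u_\iota(j,a)$ is injective, and in particular $|\mathcal U|\ge q$.

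*Step 4: conclusion.* Fix $j$, $a$, and $g$. The vector $\alpha_{\iota_g}\Phi_g(u_\iota(j,a))$ depends on $\iota$ only through $\iota_g$. By the table and (14), its three values add up to $b_j$. By (15), for each $k\ne j$, at most two values of $\iota_g$ make the $g$th components of the colors of $j$ and $k$ agree. All $r$ components therefore agree for at most $2^r$ values of $\iota$. $\square$

*Proof of Proposition 4.* Index the rows by the triples $(\iota,u,\gamma)\in\{1,2,3\}^r\times\mathcal U\times\mathbb Z_{15}^r$, and set

$$D_{(\iota,u,\gamma),k}:=\begin{cases}a,&\text{if }\chi_{\iota,u}(k)=\gamma\text{ and }u=u_\iota(k,a)\text{ for some }a\in\mathbb Z_q,\\0,&\text{otherwise.}\end{cases} \tag{16}$$

The entry is well defined by injectivity. Since $45\le(3/2)^{10}$ and $(3/2)^r\le3s$, there are at most $4q\cdot45^r\le4(3s)^{10}q$ rows.

Let $\mathcal B(j,a)$ contain, for each $\iota$, the row with $u=u_\iota(j,a)$ and $\gamma=\chi_{\iota,u}(j)$. These $3^r$ rows have $j$th entry $a$. By Lemma 5, at most $2^r$ of them are nonzero in any given column $k\ne j$. Hence at most $s2^r<3^r/2$ of them fail to vanish on $T$. $\square$

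### 4.2 Sampling scheme

Take $p=4s^2$ and $r$ as in Proposition 4. Let $Q$ be given by (11) and $\mathcal H$ by Proposition 2. Note that $Q_0<256s^4$. Since $\binom{s+1}{2}/p<1/2$,

$$\text{each set of at most }s+1\text{ indices is mapped injectively by more than half of the }h\in\mathcal H. \tag{17}$$

If $Q>Q_0$, let $D$ be the matrix (16). If $Q=Q_0$, let $D$ have the $qQ_0$ rows $ae_j$. In both cases, $D$ is labeled $s$-selective and has at most $4(3s)^{10}q$ rows.

We also need a set $Z\subseteq\mathbb Z_q^Q$ of base points whose projection onto any $s-1$ coordinates is all of $\mathbb Z_q^{s-1}$. For $s=1$, take $Z=\{0\}$. For $s\ge2$ and $Q\le q$, take the vectors $(P(1),\ldots,P(Q))$, where $P$ runs over the $q^{s-1}$ polynomials of degree less than $s-1$ over $\mathbb Z_q$. In the remaining case, $q<Q=Q_0$. We then take the vectors $a\circ g$, where $a\in\mathbb Z_q^{s-1}$ and $g$ runs over a perfect hash family from $[1:Q]$ to $[1:s-1]$. There are at most $C^sq^{s-1}$ of these.

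The evaluation points are

$$x(h,z,d):=(z+d)\circ h,\qquad h\in\mathcal H,\quad z\in Z,\quad d\text{ a row of }D, \tag{18}$$

with addition in $\mathbb Z_q^Q$. Their number, counted with repetitions, satisfies

$$m\le384s^2r\Lambda\cdot|Z|\cdot4(3s)^{10}q.$$

As $r=O(s)$, this proves (12) with $C(s)\le C^s$. If $\varepsilon\le1/(512s^4)$, then $Q\le q$ and $|Z|=q^{s-1}$, which gives $C(s)\le Cs^{13}$.

### 4.3 Recovery algorithm

Let $y(h,z,d)$ be the sample received at the point (18). The algorithm has four steps. For a list of even length, either middle value may serve as the median.

1. For all $h\in\mathcal H$, $z\in Z$, $k\in[1:Q]$, and $a\in\mathbb Z_q$, compute
$$Y_h(z,k,a):=\mathop{\rm median}_{d\in\mathcal B(k,a)}\,y(h,z,d).$$
2. Compute
$$w_h(k):=\max_{z,a,a'}|Y_h(z,k,a)-Y_h(z,k,a')|,\qquad w(j):=\mathop{\rm median}_{h\in\mathcal H}\,w_h(h(j)).$$
3. Let $\widetilde S\subseteq[1:N]$ index $s$ largest values of $w$.
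4. For each $a\in\mathbb Z_q^{\widetilde S}$, let $\widetilde f(a)$ be the sample at any evaluation point whose restriction to $\widetilde S$ is $a$. Return $\widetilde F(x):=\widetilde f(x|_{\widetilde S})$.

For fixed $k$, the sets $\mathcal B(k,a)$ are disjoint. With linear-time selection of medians, the total cost is thus $O(Qm+NL)$. Since $r\ge2$, we have $Q\le256s^4+q^{1/48}$, which gives the operation count in Theorem 3. In view of (10), the next statement completes the proof of that theorem.

**Proposition 6.** Step 4 is always possible, and $|F-\widetilde F|\le(4s+1)\delta$ on $\mathbb Z_q^N$.

*Proof.* Let $a\in\mathbb Z_q^{\widetilde S}$. Choose $h$ injective on $\widetilde S$, and fix $j\in\widetilde S$. Some $z\in Z$ has $z_{h(i)}=a_i$ for all $i\in\widetilde S\setminus\{j\}$. Some $d\in\mathcal B(h(j),a_j-z_{h(j)})$ vanishes on $h(\widetilde S\setminus\{j\})$. The point $x(h,z,d)$ then restricts to $a$, which proves the first assertion.

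For a function $G$ on a grid, let $\omega_k(G)$ be the largest change in $G$ caused by changing only the $k$th variable. We will use twice that a median lies in any interval containing more than half of the list.

More than half of the rows $d\in\mathcal B(k,a)$ vanish on $h(S)\setminus\{k\}$. For these rows, $z+d$ and $z+ae_k$ agree on $h(S)$. Consequently,

$$|Y_h(z,k,a)-F_h(z+ae_k)|\le\delta.$$

We also have

$$\max_{z\in Z,\ a,a'}|F_h(z+ae_k)-F_h(z+a'e_k)|=\omega_k(F_h).$$

Indeed, both sides vanish if $k\notin h(S)$. If $k\in h(S)$, then $Z$ realizes every assignment of the at most $s-1$ variables in $h(S)\setminus\{k\}$. It follows that $|w_h(k)-\omega_k(F_h)|\le2\delta$.

Whenever $h$ is injective on $S\cup\{j\}$, we have $\omega_{h(j)}(F_h)=\omega_j(F)$. By (17), we obtain

$$|w(j)-\omega_j(F)|\le2\delta,\qquad j\in[1:N]. \tag{19}$$

If $j\in S\setminus\widetilde S$, there is some $j'\in\widetilde S\setminus S$. Since $\omega_{j'}(F)=0$, (19) gives

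$$\omega_j(F)\le w(j)+2\delta\le w(j')+2\delta\le4\delta.$$

Finally, let $x$ be a grid point, and let $x'$ be the evaluation point used to define $\widetilde F(x)$. These points agree on $\widetilde S$, so changing the other coordinates one at a time yields

$$|F(x)-\widetilde F(x)|\le|F(x)-F(x')|+\delta\le\sum_{j\in S\setminus\widetilde S}\omega_j(F)+\delta\le(4s+1)\delta.\qquad\square$$

## 5 Lipschitz Assumption — An Absolute Stability Constant

The factor $4s+1$ arises because the variables are judged one at a time. Lemma 5 also allows us to treat them jointly.

**Theorem 7.** For $N>s$ and $0<\varepsilon\le1/2$, there is an explicit set of at most $(C/\varepsilon)^s(1+\log N/\log(1/\varepsilon))$ points, together with a recovery algorithm, such that

$$\|F-\widetilde F\|_\infty\le\varepsilon|F|_{\rm Lip}+24\,\delta \tag{20}$$

for every Lipschitz $F$ of the form (1) and all data satisfying (2). The algorithm is given neither $\delta$ nor $|F|_{\rm Lip}$. Its running time is polynomial in $N$ and $(s/\varepsilon)^s$, hence polynomial in $N$ and $\varepsilon^{-s}$ when $\varepsilon\le1/s$.

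Applied with $\varepsilon/2$ in place of $\varepsilon$, this proves the right-hand inequality in (5).

Call a set $X$ of grid points *$s$-complete* if, for each set $A$ of at most $2s$ coordinates and each $a\in\mathbb Z_q^A$ with at most $s$ nonzero entries, some $x\in X$ restricts to $a$. For such a set, any two functions $F,G$ on the grid with at most $s$ active variables each satisfy

$$\max_x|F(x)-G(x)|\le3\max_{x\in X}|F(x)-G(x)|. \tag{21}$$

To see this, let $S$ and $T$ be their sets of active variables, and put $E:=F-G$. Write $x_R$ for the vector equal to $x$ on $R$ and to zero elsewhere. Then

$$E(x)=E(x_S)+E(x_T)-E(x_{S\cap T}),$$

because this identity holds separately for $F$ and for $G$. As $E$ depends only on the coordinates in $S\cup T$, each of the three values on the right is attained on $X$.

We now take $p=64s^4$, let $r$ be the smallest integer with $(3/2)^r>2s^2$, and define $Q$ and $\mathcal H$ by (11) and Proposition 2.

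**Proposition 8.** There is an explicit $s$-complete set $X_0\subseteq\mathbb Z_q^Q$ with at most $(Cq)^s$ elements.

*Proof.* If $Q=Q_0$, take all vectors $a\circ g$, where $a\in\mathbb Z_q^{2s}$ has at most $s$ nonzero entries and $g$ runs over a perfect hash family from $[1:Q]$ to $[1:2s]$. They form an $s$-complete set of size at most $4^sq^s\,C^s\log Q_0$, and $Q_0=O(s^8)$.

Otherwise, Lemma 5 applies. For $U\subseteq\mathcal U$ with $|U|=s$, listed in lexicographic order, consider the joint coloring $\chi_{\iota,U}:=(\chi_{\iota,u})_{u\in U}$, with values in $\mathbb Z_{15}^{rs}$. Let $\mathcal G$ be a perfect hash family from $\mathbb Z_{15}^{rs}$ to $[1:2s]$. It has at most $C^s$ members, and it is explicit because $15^{rs}\le q^s$.

We form one vector for each choice of $\iota$, of $U$, of $g\in\mathcal G$, and of a map $\sigma$ from a subset of $[1:2s]$ of size at most $s$ into $U$. Its $k$th entry is $a$ if

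$$\sigma\big(g(\chi_{\iota,U}(k))\big)=u_\iota(k,a).$$

The entry is zero if the left-hand side is undefined or if there is no such $a$. Since $3^r\le(3s^2)^3$, the number of vectors is at most

$$3^r\binom{4q}{s}\,|\mathcal G|\,4^ss^s\le(Cq)^s.$$

Let $|A|\le2s$, and let $a\in\mathbb Z_q^A$ have support $R$ with $|R|\le s$. There are fewer than $2s^2$ pairs $(j,k)$ with $j\in R$ and $k\in A\setminus\{j\}$. By Lemma 5 and the choice of $r$, there is one $\iota$ for which $\chi_{\iota,u_\iota(j,a_j)}$ separates $j$ from $k$ for all these pairs. Choose $U$ containing the seeds $u_\iota(j,a_j)$, $j\in R$, and choose $g$ injective on $\chi_{\iota,U}(A)$. For $j\in R$, the value $g(\chi_{\iota,U}(j))$ is then shared by no other element of $A$. Let $\sigma$ send this value to $u_\iota(j,a_j)$, and leave $\sigma$ undefined elsewhere. The resulting vector restricts to $a$ on $A$. $\square$

The points of Theorem 7 are

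$$X:=\{z\circ h:\ z\in X_0,\ h\in\mathcal H\}.$$

There are at most $L|X_0|\le(Cq)^s\Lambda$ of them. The set $X$ is $s$-complete, since any $2s$ indices are mapped injectively by some $h\in\mathcal H$. A function of $s$ variables that best fits the data in the maximum norm is within $2\delta$ of $F$ on $X$. By (21), it is within $6\delta$ of $F$ on the whole grid. Together with (10), this already proves (20). The appendix shows how to avoid searching through all $\binom Ns$ sets of variables, at the cost of replacing $6$ by $24$.

## Appendix

We give here the two arguments postponed from Sections 3 and 5.

*Proof of Proposition 2.* We have $H_2(1/p)\le\log(ep)/p$ and $Q\ge8p^2\ge(ep)^2$. Therefore

$$1-H_Q(1-1/p)\ge\frac1p-\frac{H_2(1/p)}{\log Q}\ge\frac1{2p}.$$

With $k=\lceil\log N/\log Q\rceil$, the result of [12] gives at least $N$ words of length $L=2pk$, any two of which agree in at most $L/p$ places. It takes time $O(LQ^k)=O(LNQ)$. Assign distinct words to the indices in $[1:N]$, and let the $t$th map read the $t$th symbol. The bound on $L$ follows from

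$$\log Q\ge\max\Big\{1,\Big\lfloor\frac{\log q}{24r}\Big\rfloor\Big\}\ge\frac{\log q}{48r}.\qquad\square$$

*The recovery algorithm of Theorem 7.* For a given set of variables, a best fit in the maximum norm is found by grouping the samples according to the values of these variables and taking the midrange of each group. The algorithm is as follows.

1. For each $h\in\mathcal H$, try all $s$-element subsets of $[1:Q]$. Keep a set $A_h$ and a function $G_h$ of the variables in $A_h$ that best fit the samples of $F_h$ on $X_0$.
2. Let $W$ consist of the indices $j$ such that $h(j)\in A_h$ for at least $L/(4s)$ maps $h$. Put $S_h:=W\cap h^{-1}(A_h)$.
3. For each $h$ with $|S_h|\le s$, compute a best fit to all the samples by a function of the variables in $S_h$. Return the one with the smallest residual.

The running time is at most $Q^s$ times a polynomial in $m$ and $N$. Since $Q\le\max\{Cs^8,q\}$, this is as claimed.

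In Step 1, the residual is at most $\delta$, because $F_h$ is itself a competitor. Thus (21) gives $|F_h-G_h|\le6\delta$ on $\mathbb Z_q^Q$.

Next, we show that $|W|<8s^2$. Otherwise, fix $8s^2$ elements of $W$. For each $h$, the number of them mapped into $A_h$ is at most $s$ plus the number of their pairs that collide under $h$. Summing over $h$ gives

$$2sL\le sL+\binom{8s^2}{2}\frac{L}{64s^4}<sL+\frac L2,$$

which is impossible.

It follows that $|W\cup S|<9s^2$, so fewer than $81L/128$ maps fail to be injective on $W\cup S$. By the definition of $W$, fewer than $L/4$ maps $h$ send some element of $S\setminus W$ into $A_h$. Choose $h$ in neither of these two groups. Then $|S_h|\le s$ and $S\cap h^{-1}(A_h)\subseteq S_h$.

For a grid point $x$, define $z(x)\in\mathbb Z_q^Q$ by $z(x)_{h(j)}=x_j$ for $j\in S$, with all other entries zero. Then $F(x)=F_h(z(x))$, while $G_h(z(x))$ depends only on the variables in $S_h$. Hence $F$ is within $6\delta$ of a function of these variables, and the smallest residual in Step 3 is at most $7\delta$. The output is therefore within $8\delta$ of $F$ on $X$, and within $24\delta$ on the grid by (21). Inequality (10) now yields (20). $\square$
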